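# Limits of Cost-Independent Importance Sampling for Gaussian Chance-Constrained DC Optimal Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertain renewable generation has made chance constraints a common way to state the security requirements of a power grid. The scenario approach to direct current (DC) optimal power flow enforces these requirements on a finite set of fluctuations, and importance sampling has been proposed to keep this set small. This paper studies how small it can be when the fluctuations are Gaussian and the scenarios are chosen without knowledge of the generation costs. The dispatch must fail with probability at most $\eta$ and cost no more than the best dispatch of a smaller risk $\eta'$. Let the grid have $J$ constraints and $d$ generators. Suppose that $d$, $1/\eta$ and $1/\eta'$ scale as powers of $J$, with $\eta'$ polynomially smaller than $\eta/d$. We construct grids on which every such sampler needs $N^{1-o(1)}$ scenarios, where $N$ is the smaller solution of

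$$\ln N\cdot\ln\frac{J}{N\eta'}=\ln J\cdot\ln\frac d\eta .$$

A new importance sampler attains this exponent on all grids when $d=J^{o(1)}$ or $d=J^{1-o(1)}$. As $\eta'$ approaches $\eta/d$, the lower bound becomes $\min\{J,d/\eta\}^{1-o(1)}$, which ordinary sampling followed by pruning already achieves.

**Index Terms:** chance-constrained optimization, optimal power flow, importance sampling, lower bounds

## I. Introduction

Wind and solar output is not known when generators are dispatched. Joint chance-constrained optimal power flow accounts for this by minimizing the generation cost while bounding by $\eta$ the probability that any operating limit is violated; see [1], [2]. The scenario approach replaces the probability bound by copies of the constraints at sampled fluctuations [3]. With $d$ decision variables it needs on the order of $d/\eta$ samples from the nominal distribution, and this order is exact in the worst case [4].

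Lukashevich, Gorchakov, Vorobev, Deka and Maximov [1] reduce this number by changing the distribution. They tighten each of the $J$ constraints to individual risk $\eta$, and use the ALOE mixture of conditioned Gaussians [5] to draw only fluctuations that the tightening does not cover. Their sample bound stays bounded as $\eta\to0$. However, if all constraints are affected by noise, it lies between $dJ$ and $dJ^2$ up to logarithms. Related reductions have been developed for automated generation control [6], Bernoulli uncertainty [7] and heavy tails [8].

Another line of work stretches the samples. Nemirovski and Shapiro [9] obtain feasibility from polylogarithmically many amplified scenarios. Choi, Deo, Lagoa and Subramanyam [10], [11] show that, for a fixed Gaussian problem and $\eta\to0$, stretching by a factor $s$ replaces $1/\eta$ by about $\eta^{-1/s^2}$. The saving comes with a more conservative solution.

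These results are sufficient conditions for particular samplers. We know of no earlier lower bound for this problem that covers all samplers. Such a bound has to account for cost, since sufficiently extreme scenarios exclude every unsafe dispatch. As is done in [12], we compare the cost of the scenario solution with the optimal cost at a smaller risk, denoted here by $\eta'$.

We prove three results. They concern Gaussian fluctuations, samplers that do not see the costs, and the regime in which $d$, $1/\eta$ and $1/\eta'$ scale as powers of $J$.

1. We construct DC grids on which every sampler obeys the lower bound stated in the abstract. The sampler may know the network and all its limits, and its scenarios may be dependent or deterministic.
2. We give an efficient importance sampler that matches the exponent of this bound for $d=J^{o(1)}$ and $d=J^{1-o(1)}$. For intermediate $d$ the two bounds do not match in general.
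3. For every $d$, we show that at the conservatism of ordinary sampling, $\eta'\approx\eta/d$, no sampler improves on $\min\{J,d/\eta\}$ by a power of $J$ in the worst case.

Section II sets up the problem. Section III proves the lower bound, and Section IV presents the sampler and its analysis. Section V combines the bounds and compares them with earlier methods. Section VI concludes.

## II. Background and Problem Setup

### A. Notation

We use the DC model of [1]. Injections $p$ and phase angles $\theta$ satisfy $p=B\theta$, where $B$ is the Laplacian of the network weighted by line susceptances. A slack bus has angle zero and balances the system. Each bus injection and each angle difference along a line has a finite upper and lower limit. This gives at most $J$ linear constraints $\omega_i^\top p\le b_i$.

The injections are $p=x+\xi$. The dispatch $x$ has at most $d$ free coordinates, one per controllable generator other than the slack. The fluctuation is $\xi=\Gamma g$, where $g$ follows the standard Gaussian measure $\gamma$ on $\mathbb R^k$. Constraints with $\Gamma^\top\omega_i=0$ define a deterministic set $X$ of dispatches. The others read $u_i^\top g\le t_i(x)$, where

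$$u_i=\frac{\Gamma^\top\omega_i}{\|\Gamma^\top\omega_i\|},\qquad t_i(x)=\frac{b_i-\omega_i^\top x}{\|\Gamma^\top\omega_i\|}.$$

The dispatch $x$ fails on the set $F_x=\bigcup_i\{g:u_i^\top g>t_i(x)\}$, and its risk is $V(x)=\gamma(F_x)$. More generally, a *failure set* is a finite union of half-spaces $\{u^\top g>t\}$ with $\|u\|=1$ and threshold $t>0$.

We write $L=\ln J$, and $\phi$ and $Q$ for the standard normal density and upper tail. For $t>0$ we have $Q(t)\le e^{-t^2/2}$, the ratio $Q(t)/\phi(t)$ decreases, and $tQ(t)/\phi(t)$ increases. Also, $\ln Q(t)\sim-t^2/2$ as $t\to\infty$.

### B. Problem Setup

For $\eta<1/2$, the joint chance-constrained problem is

$$\mathrm{OPT}(\eta)=\min\{\mathrm{cost}(x):x\in X,\ V(x)\le\eta\}.\tag{1}$$

We study it on large grids, with a benchmark risk $\eta'\le\eta$. We only consider grids on which (1) is feasible at risk $\eta'$.

**Assumption 1.** As $J\to\infty$,

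$$\eta=J^{-\alpha+o(1)},\qquad \eta'=J^{-\beta+o(1)},\qquad 2\le d=J^{\kappa+o(1)},$$

where $\alpha>0$, $0\le\kappa\le1$ and $\beta>\alpha+\kappa$ are constants.

For $0<s<t$, let $\rho(s,t)$ be the smaller root of $\rho(t+1-\rho)=s$:

$$\rho(s,t)=\tfrac12\Big(t+1-\sqrt{(t+1)^2-4s}\Big).$$

Evaluating $\rho(t+1-\rho)-s$ at $0$, $1$ and $s$ shows that $0<\rho(s,t)<\min\{1,s\}$.

### C. Scenario Approach

Let $\mathcal P_m=\{x\in X:t_i(x)\ge Q^{-1}(\eta)\text{ for all }i\}$ be the tightened polytope of [1]. It contains every feasible point of (1). For a finite scenario set $Z\subset\mathbb R^k$, the scenario program of [1] is

$$\min\{\mathrm{cost}(x):x\in\mathcal P_m,\ Z\cap F_x=\emptyset\}.\tag{2}$$

We want its solution to satisfy

$$V(x)\le\eta\quad\text{and}\quad\mathrm{cost}(x)\le\mathrm{OPT}(\eta').\tag{3}$$

A *sampler of size $N$* is a random set $Z$ of at most $N$ points. Its law may depend on the network, the limits, $\Gamma$, $\eta$ and $\eta'$, but not on the cost. It is *valid* if, for each linear cost, with probability at least $2/3$ program (2) is feasible and its optimal solutions satisfy (3). Let $N^*=N^*(J,d,\eta,\eta')$ be the least $N$ such that every grid with at most $J$ constraints and at most $d$ generators has a valid sampler of size $N$.

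Any scenario set can be *pruned* to at most $J$ points without changing (2), by keeping a maximizer of $u_i^\top z$ for each $i$ (see, e.g., [13]).

We use three standard facts.

- **(F1)** Given $n$ affine functions on $\mathbb R^d$, the set of those that are positive at a point takes at most $(n+1)^d$ values.
- **(F2)** Suppose that a class of events cuts out at most $\Pi$ subsets of any $2n$ points, and draw $n$ i.i.d. points. If $n\ge2/\varepsilon^2$, then except with probability $4\Pi e^{-n\varepsilon^2/8}$ all empirical frequencies are within $\varepsilon$ of the probabilities [14]. If $n\ge8/\varepsilon$, then except with probability $2\Pi\,2^{-n\varepsilon/2}$ every event of probability at least $\varepsilon$ contains a sample [15].
- **(F3)** Let $g,h$ be jointly Gaussian standard vectors with cross-covariance $\sqrt c\,I$. If $p_1,p_2\ge1$ and $(p_1-1)(p_2-1)\ge c$, then $\mathbb P(g\in A_1,\,h\in A_2)\le\gamma(A_1)^{1/p_1}\gamma(A_2)^{1/p_2}$. This is Nelson's hypercontractivity theorem [16] combined with Hölder's inequality.

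## III. Lower Bound

### A. Idea and Sketch

One scenario can load many lines at once, so counting lines does not give a lower bound. We instead place two conflicting demands on the sampler.

The lines of the test grid are grouped into small and large bundles, and the prices decide which bundles are congested. If small bundles are congested, safety requires the scenarios to load them beyond a level $\tau_1$. If a large bundle is congested, the cost guarantee requires that none of its lines be loaded much beyond a higher level $\tau_2$.

The lines respond to the wind in random directions. We show that a small scenario set that reaches $\tau_1$ on a noticeable share of the lines must exceed $\tau_2$ somewhere in almost every large bundle.

### B. Dilation of Failure Sets

The first step limits how quickly the probability of a failure set can fall under dilation. Its proof uses Nazarov's argument of disjoint normal prisms [17]. The same estimate is used again in Section IV.

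**Theorem III.1.** *Let $F$ be a failure set whose thresholds are at most $R$. Then for every $\lambda\ge1$,*

$$\gamma(\lambda F)\ge\gamma(F)\,\frac{Q(\lambda R)}{Q(R)}.$$

*Proof.* Write $F$ as a union of distinct half-spaces $\{u_i^\top g>t_i\}$, and let $K$ be its complement. Put

$$f(\lambda)=\gamma(\lambda F)=\mathbb P\big(\max_i u_i^\top g/t_i>\lambda\big).$$

Let $A_i(\lambda)=\{y\perp u_i:y+\lambda t_iu_i\in\lambda K\}$, and let $a_i(\lambda)$ be its Gaussian measure in $u_i^\perp$. The maximizing index is almost surely unique, so conditioning on $u_i^\top g$ gives

$$f(\lambda)=\sum_i\int_\lambda^\infty t_i\,\phi(st_i)\,a_i(s)\,ds.$$

Consider the prisms $\{y+su_i:y\in A_i(\lambda),\ s>\lambda t_i\}$, which lie in $\lambda F$. The point of $\lambda K$ nearest to $y+su_i$ is $y+\lambda t_iu_i$. Thus a point of a prism determines $u_i$ and $t_i$, and the prisms are disjoint. It follows that $f(\lambda)\ge\sum_i a_i(\lambda)Q(\lambda t_i)$. Since $\phi/Q$ increases, for almost every $\lambda$,

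$$-f'(\lambda)=\sum_i t_i\,\phi(\lambda t_i)\,a_i(\lambda)\le\frac{R\,\phi(\lambda R)}{Q(\lambda R)}\,f(\lambda).$$

Dividing by $f$ and integrating from $1$ proves the claim. ∎

### C. Random Directions

For the rest of this section, Assumption 1 holds, $\rho=\rho(\alpha+\kappa,\beta)$, and $J$ is large. Fix $0<r<\rho$ and set

$$N=\lfloor J^r\rfloor,\qquad k=\lceil L^2\rceil,\qquad H=L^2,\qquad D=\min\{\lfloor d/2\rfloor,\lfloor J/L^3\rfloor\}.$$

The two types of bundles are given in Table I.

**Table I. Bundles of the test grid.**

| Type $i$ | Number of bundles $G_i$ | Lines per bundle $n_i$ | Level $\tau_i$ |
|---|---|---|---|
| 1 (small) | $D\lceil J/(DL^3)\rceil$ | $4$ | $Q^{-1}(\eta/D)$ |
| 2 (large) | $\lceil J^\rho\rceil$ | $\lfloor J^{1-\rho}/L^3\rfloor$ | $Q^{-1}(\eta'/(2n_2))$ |

The bundles contain at most $10J/L^3$ lines in total. Both levels are of order $\sqrt L$. Since $D=J^{\kappa+o(1)}$,

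$$\frac{\tau_2^2}{\tau_1^2}\to\frac{\beta+1-\rho}{\alpha+\kappa}=\frac1\rho>1.\tag{4}$$

Each line $e$ will receive a unit vector $u_e\in\mathbb R^k$. We say that $Z$ *loads a bundle beyond $\tau$* if $u_e^\top z>\tau$ for some line $e$ of the bundle and some $z\in Z$.

**Theorem III.2.** *The vectors $u_e$ can be chosen so that their pairwise inner products are $o(1)$ and every set $Z$ of at most $N$ points of norm at most $H$ has one of the following properties:*

- *(A) $Z$ loads a fraction $1-o(1)$ of the large bundles beyond $\tau_2+1$;*
- *(B) all points of $Z$ have norm less than $H$, and $Z$ loads only a fraction $o(1)$ of the small bundles beyond $\tau_1$.*

*The $o(1)$ terms do not depend on $Z$.*

*Proof.* Draw independent standard Gaussian vectors $w_e$, and put $u_e=w_e/\|w_e\|$ and $\zeta=L^{-1/4}$. By concentration and a union bound, except with probability $O(J^2)e^{-\Omega(k\zeta^2)}=o(1)$,

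$$\big|\|w_e\|/\sqrt k-1\big|\le\zeta,\qquad |u_e^\top u_{e'}|\le\zeta\quad\text{for all }e\ne e'.\tag{5}$$

Set $h_1=(1-\zeta)\sqrt k\,\tau_1$ and $h_2=(1+\zeta)\sqrt k\,(\tau_2+1)$, and define

$$U_i(Z)=\{w:z^\top w>h_i\text{ for some }z\in Z\}.$$

Under (5), a small bundle loaded beyond $\tau_1$ has some $w_e\in U_1(Z)$. Likewise, a large bundle with some $w_e\in U_2(Z)$ is loaded beyond $\tau_2+1$.

Regard the bundles of type $i$ as $G_i$ i.i.d. samples. Consider the events "the bundle has some $w_e\in U_i(Z)$", indexed by $Z$. Applying (F1) to each point of $Z$ shows that these events cut out at most $(2G_in_i+1)^{kN}\le J^{kN}$ subsets of any $2G_i$ bundles. As $G_i\ge J^\rho$ and $r<\rho$, we have $4J^{kN}e^{-G_i/(8L^2)}=o(1)$.

By (F2), we can therefore fix vectors satisfying (5) such that, for all $Z$ and both types, the fraction of bundles with some $w_e\in U_i(Z)$ is within $1/L$ of

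$$1-\big(1-\gamma(U_i(Z))\big)^{n_i}.\tag{6}$$

Suppose first that $\gamma(U_1(Z))<2/L$. By (6), at most a fraction $9/L$ of the small bundles is loaded beyond $\tau_1$. A point of norm $H$ would give $\gamma(U_1(Z))\ge Q(h_1/H)=1/2-o(1)$, because $h_1=O(L^{3/2})$. So there is no such point, and (B) holds.

Now suppose that $\gamma(U_1(Z))\ge2/L$. The set $U_1(Z)$ is a failure set with at most $N$ half-spaces. Deleting those with threshold above $R=Q^{-1}(1/(NL))$ removes measure at most $1/L$. Moreover, $U_2(Z)=\lambda U_1(Z)$ with $\lambda=h_2/h_1$, and $\lambda^2\to1/\rho$ by (4). Theorem III.1, applied to the remaining half-spaces, gives

$$\gamma(U_2(Z))\ge\frac1L\,\frac{Q(\lambda R)}{Q(R)}=J^{\,r-r/\rho+o(1)}.$$

Hence $n_2\,\gamma(U_2(Z))\ge J^{(1-\rho)(1-r/\rho)-o(1)}\to\infty$, and (6) gives (A). ∎

### D. Test Grid

The grid has $k$ wind buses, whose injections are the independent coordinates of $g$. It has $2D$ generator buses with net injections $x\in X=[-2,2]^{2D}$, arranged in pairs $x_1,\dots,x_D\in\mathbb R^2$.

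Assign $G_1/D$ small bundles to each pair, and all large bundles to the first pair. Give the bundles of each pair distinct labels $v$ from the set

$$\{(\cos(\pi s/J),\sin(\pi s/J)):s=0,\dots,J-1\}.$$

Let $\Lambda=(H+1)/(1-\cos(\pi/J))$. For a line $e$ in a bundle of type $i$, pair $j$ and label $v$, the intended constraint is

$$|f_e(x,g)|\le\Lambda+\tau_i,\qquad f_e(x,g)=\Lambda v^\top x_j+u_e^\top g.\tag{7}$$

Distinct labels have inner product at most $\cos(\pi/J)$ in absolute value. This gives the following selection property.

**(S)** Let $\|g\|\le H$. If $x_j$ is the label of a bundle of pair $j$, then $f_e=\Lambda+u_e^\top g>0$ on that bundle, and $|f_e|\le\Lambda-1$ on the other bundles of the pair. If $x_j=0$, then $|f_e|\le\Lambda-1$ on all bundles of the pair.

The next result realizes (7) in a physical network to any accuracy.

**Theorem III.3.** *For every $\delta>0$ there is a DC grid with these wind and generator buses, positive susceptances and at most $J$ constraints, with the following property. Its constraints include (7) with each $f_e$ replaced by a linear form $\tilde f_e$. For $x\in X$ and $\|g\|\le H$, we have $|\tilde f_e-f_e|\le\delta$, and all its other constraints hold.*

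*Proof.* Call the wind and generator buses terminals, and join each of them to the slack bus by a line of susceptance $1$. Fix $e$ and write $f_e=\sum_\nu c_\nu p_\nu$ in terms of the terminal injections. Put $\bar c=\sum_\nu|c_\nu|$ and $c_\nu^\pm=\max\{\pm c_\nu,0\}$.

Add two buses $e^+$ and $e^-$ with zero injection, and the following lines:

- from $e^\pm$ to each terminal $\nu$ with $c_\nu^\pm>0$, of susceptance $\varepsilon c_\nu^\pm$;
- from $e^\pm$ to the slack bus, of susceptance $\varepsilon(\bar c+1-\sum_\nu c_\nu^\pm)$;
- the line $e$ from $e^+$ to $e^-$, of susceptance $\varepsilon$ and angle limit $(\Lambda+\tau_i)/(\bar c+3)$.

Power balance at $e^\pm$ reads $(\bar c+2)\theta_{e^\pm}-\theta_{e^\mp}=\sum_\nu c_\nu^\pm\theta_\nu$. Subtracting these two equations gives

$$\tilde f_e:=(\bar c+3)(\theta_{e^+}-\theta_{e^-})=\sum_\nu c_\nu\theta_\nu .$$

The same equations express $\theta_{e^\pm}$ through the terminal angles, with coefficients independent of $\varepsilon$. Power balance at the terminals thus has the form $p=(I+\varepsilon E)\theta$ for a fixed matrix $E$. So the coefficients of $\tilde f_e$ converge to those of $f_e$ as $\varepsilon\to0$.

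Choose $\varepsilon$ small enough. Then choose all limits other than those of the generators and the lines $e$ large enough. Each $e$ adds two buses and at most $k+5$ lines, so the grid has $O(J/L)$ constraints. ∎

### E. Scenario Approximation on the Test Grid

We can now prove the lower bound.

**Theorem III.4.** *Let Assumption 1 hold and let $0<r<\rho(\alpha+\kappa,\beta)$. For all large $J$ there is a DC grid with at most $J$ constraints, at most $d$ generators and $\lceil\ln^2J\rceil$ independent wind injections, on which risk $\eta'$ is attainable and the following holds. For every sampler of size at most $J^r$ there is a linear cost such that, with probability at least $1/2-o(1)$, program (2) has no optimal solution satisfying (3).*

*Proof.* Take the vectors of Theorem III.2 and the grid of Theorem III.3, with $\delta\le1$ so small that

$$n_2Q(\tau_2-\delta)\le\tfrac34\eta',\qquad Q\big(\tau_1+(6\Lambda D+1)\delta\big)\ge\tfrac34\,\eta/D.\tag{8}$$

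Note that $\mathbb P(\|g\|>H)\le e^{-(H-\sqrt k)^2/2}$, which is smaller than any fixed power of $1/J$.

We use costs $-y^\top x$ with $\|y\|_\infty\le1$. Up to a constant, this is the expected cost when the slack bus has price $2$ and generator $\nu$ has the positive price $2-y_\nu$. There are two ways to draw $y$:

- *Large test:* $y=(v,0,\dots,0)$, where $v$ labels a uniformly random large bundle.
- *Small test:* $y=(v_1,\dots,v_D)$, where $v_j$ labels a uniformly random small bundle of pair $j$.

Fix a set $Z$ with $|Z|\le N$. Obtain $\bar Z$ by shrinking each point of norm above $H$ radially to norm $H$. We show that $Z$ fails one of the two tests with probability $1-o(1)$.

*Case 1: $\bar Z$ has property (A).* Use the large test. By (S) and (8),

$$V(y)\le n_2Q(\tau_2-\delta)+\mathbb P(\|g\|>H)\le\eta'.$$

This holds regardless of $Z$. So risk $\eta'$ is attainable, and $\mathrm{OPT}(\eta')\le-1$.

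With probability $1-o(1)$, the selected bundle has a line $e$ with $u_e^\top\bar z>\tau_2+1$ for some $\bar z\in\bar Z$. A feasible point $x$ of (2) satisfies all constraints at $g=0$ and on $Z$, hence also at $\bar z$. Therefore

$$\Lambda v^\top x_1+\tau_2+1-\delta<\tilde f_e(x,\bar z)\le\Lambda+\tau_2 .$$

It follows that $\mathrm{cost}(x)=-v^\top x_1>-1$, which violates (3).

*Case 2: $\bar Z$ has property (B).* Then $\bar Z=Z$. Use the small test, and call a pair *missed* if $Z$ does not load its selected bundle beyond $\tau_1$. All pairs have the same number of small bundles. By Markov's inequality, at least $D/2$ pairs are missed with probability $1-o(1)$.

Let $Z^+$ be the union of $Z$ and the ball of radius $Q^{-1}(\eta)\le\tau_1$ centered at zero. The feasible set of (2) consists of the $x\in X$ that satisfy all constraints on $Z^+$. All points of $Z^+$ have norm at most $H$.

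Let $x$ be an optimal solution and $j$ a missed pair. Obtain $x'$ from $x$ by replacing $x_j$ with $v_j$. For $g\in Z^+$, the intended constraints (7) of pair $j$ hold at $x'$ by (S), and the values $f_e$ of the other pairs are unchanged. So $x'$ violates the actual line constraints by at most $2\delta$. The dispatch $0$ satisfies them with slack at least $1$. By convexity, $x'/(1+2\delta)$ is feasible.

Since $x$ is optimal and $|y^\top x'|\le3D$,

$$y^\top x\ge\frac{y^\top x'}{1+2\delta}\ge y^\top x'-6D\delta,\qquad\text{that is,}\qquad v_j^\top x_j\ge1-6D\delta .$$

At the dispatch $x$, each of the four lines of this bundle is therefore overloaded whenever $\|g\|\le H$ and $u_e^\top g>\tau_1+(6\Lambda D+1)\delta$.

The missed pairs provide at least $2D$ such lines; take exactly $2D$ of them. Any two satisfy $\|u_e+u_{e'}\|=\sqrt2+o(1)$. Hence $u_e^\top g$ and $u_{e'}^\top g$ both exceed $\tau_1$ with probability at most $Q((\sqrt2-o(1))\tau_1)=(\eta/D)^2J^{o(1)}$. The Bonferroni inequality and (8) give

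$$V(x)\ge\tfrac32\eta-2\eta^2J^{o(1)}-\mathbb P(\|g\|>H)>\eta,$$

which again violates (3).

Finally, choose between the tests with a fair coin. Every fixed $Z$ fails with probability at least $1/2-o(1)$ over $y$, uniformly in $Z$. Averaging over the law of the sampler gives one $y$ for which the sampler fails with at least this probability. ∎

The theorem places no condition on how the scenarios are produced. In particular, it covers any enlargement of the discarded polytope in [1] and any change of the mixture weights, provided that they do not use the costs.

## IV. Algorithm

### A. Idea and Sketch

A good proposal must hit failure sets of measure $\eta$ and miss those of measure $\eta'$. Stretching all samples by the same factor helps with the first task. It hurts the second, because samples that are already extreme become much more extreme.

Our sampler lets the stretch depend on the sample. It first favors fluctuations that come close to the boundary of a fixed polytope. It then moves each sample radially outward, stopping at that boundary or at a maximal stretch. Samples outside the polytope stay where they are.

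### B. Importance Sampling

Fix $\ell>1$, and put $R=\sqrt{2\ell L}$ and $M(g)=\max_iu_i^\top g$. The polytope is $\{g:M(g)\le R\}$. Let $m(g)$ be the number $\max\{M(g),0\}^2/(2L)$ clipped to the interval $[1,\ell]$. One scenario is produced in two steps:

1. Draw $g$ with density $J^{m(g)-1}/C$ relative to $\gamma$, where $C$ is the normalizing constant.
2. Return $T(g)=\sqrt{\ell/m(g)}\;g$.

Let $q_\ell$ be the law of the output. It does not depend on the limits $b_i$.

Step 1 can be carried out exactly by rejection. Start from the identity

$$J^{m(g)-1}=1+L\int_1^\ell J^{s-1}\,\mathbf 1\{M(g)>\sqrt{2sL}\}\,ds .$$

Replacing the indicator by $\sum_i\mathbf 1\{u_i^\top g>\sqrt{2sL}\}$ gives an envelope of total mass at most

$$1+L\int_1^\ell J^sQ(\sqrt{2sL})\,ds\le\ell L.$$

Once normalized, this envelope is a mixture of $\gamma$ and of Gaussians conditioned on a single half-space, which are sampled as in ALOE [5]. Thus $1\le C\le\ell L$, and a scenario takes at most $\ell L$ trials on average.

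The next two theorems compare $q_\ell$ with $\gamma$. The first will control the cost.

**Theorem IV.1.** *Let $J\ge3$. Every failure set $F$ whose normals are among the $u_i$ satisfies*

$$q_\ell(F)\le(1+e\ell^{3/2}L)\,J^{\ell-1}\gamma(F).$$

*Proof.* Since $C\ge1$, it suffices to bound $\mathbb E_\gamma[J^{m(g)-1}\mathbf 1\{T(g)\in F\}]$. Where $m(g)=\ell$ we have $T(g)=g$, so this region contributes at most $J^{\ell-1}\gamma(F)$.

Where $m(g)<\ell$ we have $M(T(g))\le R$. There, $T(g)\in F$ implies $T(g)\in F'$, where $F'$ is the union of the half-spaces of $F$ with threshold below $R$.

Split this region into at most $\ell L$ slices $s\le m(g)<s+1/L$, with $1\le s<\ell$. On one slice the weight is at most $eJ^{s-1}$, and $T(g)\in F'$ implies $g\in F'/\lambda$ for $\lambda=\sqrt{\ell/s}$. Theorem III.1, applied to $F'/\lambda$, and the monotonicity of $tQ(t)/\phi(t)$ give

$$\gamma(F'/\lambda)\le\gamma(F')\frac{Q(R/\lambda)}{Q(R)}\le\lambda J^{\ell-s}\gamma(F).$$

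So each slice contributes at most $e\sqrt\ell\,J^{\ell-1}\gamma(F)$. ∎

The second comparison will give safety.

**Theorem IV.2.** *Let $0<a\le\ell$. Every failure set with $\gamma(F)\ge J^{-a}$ satisfies*

$$q_\ell(F)\ge J^{-a/\ell-o(1)},$$

*where the $o(1)$ term depends only on $\ell$ and $J$.*

*Proof.* Let $g,g'$ be independent standard Gaussian vectors, and let $n=\lceil\sqrt L\rceil$. For $j=0,\dots,n$ define

$$\sigma_j=\frac jn\sqrt{\ell-1},\qquad c_j=\frac1{1+\sigma_j^2},\qquad y_j=g+\sigma_jg',\qquad g_j=\sqrt{c_j}\,y_j .$$

Each $g_j$ is standard Gaussian, and its cross-covariance with $g$ is $\sqrt{c_j}\,I$. The numbers $c_j$ decrease from $1$ to $1/\ell$. Put

$$B_j=\{h:T(h)\in F,\ m(h)\ge\ell c_j-3\ell/n\}.$$

Let $\mathcal E$ be the event that $g\in F$, $M(g')\le2\sqrt L$ and $u^\top g'\ge0$, where $u$ is the normal of the first half-space of $F$ containing $g$. Since $\mathbb P(M(g')>2\sqrt L)\le1/J$, we have $\mathbb P(\mathcal E)\ge\gamma(F)/3$ for $J\ge6$. On $\mathcal E$, every $y_j$ lies in $F$.

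We claim that on $\mathcal E$ there is an index $j$ with $g_j\in B_j$. If $M(g)>R$, then $m(g)=\ell$ and $T(g)=g$, so $j=0$ works.

Otherwise let $j$ be the largest index with $M(y_j)\le R$. Then $m(g_j)\le\ell c_j$. So $T(g_j)$ is $y_j$ multiplied by a factor of at least one, and it lies in $F$. If $j=n$, then $m(g_j)\ge1=\ell c_n$, as required. If $j<n$, subadditivity of $M$ gives

$$M(y_j)\ge M(y_{j+1})-\frac{2\sqrt{\ell L}}n>R\Big(1-\frac{\sqrt2}n\Big).$$

Hence $m(g_j)\ge\ell c_j(1-\sqrt2/n)^2\ge\ell c_j-3\ell/n$. This proves the claim.

Consequently, some fixed $j$ satisfies $\mathbb P(g\in F,\ g_j\in B_j)\ge\gamma(F)/(3n+3)$. Apply (F3) with $p_1=1+c_j/n$ and $p_2=n+1$, and solve for $\gamma(B_j)$:

$$\gamma(B_j)\ge(3n+3)^{-(n+1)}\,\gamma(F)^{c_j(n+1)/(n+c_j)}\ge(3n+3)^{-(n+1)}J^{-ac_j-\ell/n}.$$

Both $(3n+3)^{n+1}$ and $J^{\ell/n}$ are $J^{o(1)}$. By the definition of $B_j$ and the bound $C\le\ell L$,

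$$q_\ell(F)\ge\frac{J^{\ell c_j-1-3\ell/n}}{\ell L}\,\gamma(B_j)\ge J^{(\ell-a)c_j-1-o(1)}.$$

As $\ell\ge a$ and $c_j\ge1/\ell$, the exponent is at least $-a/\ell-o(1)$. ∎

### C. Scenario Approximation with Importance Sampling

The two comparisons determine how many scenarios from $q_\ell$ suffice.

**Theorem IV.3.** *Let Assumption 1 hold, and let $0<r<\beta$ satisfy one of the following conditions:*

- *(i) $\kappa<r<\kappa+1$ and $(r-\kappa)(\beta+1-r)>\alpha$;*
- *(ii) $r<1$ and $r(\beta+1-r)>\alpha+1$.*

*Then there is $\ell>1$, depending only on these constants, with the following property. Let $Z$ consist of $N=\lceil J^r\rceil$ independent draws from $q_\ell$. For every grid and every fixed continuous cost, with probability $1-o(1)$, program (2) is feasible, its value is at most $\mathrm{OPT}(\eta')$, and all its feasible points have risk at most $\eta$. The $o(1)$ term is uniform over grids and costs.*

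*Proof.* Choose $\ell\in(1,\beta+1-r)$ so close to the right endpoint that $(r-\kappa)\ell>\alpha$ in case (i), or $r\ell>\alpha+1$ in case (ii). Then $\ell>\alpha$ or $\ell>\alpha+1$, respectively.

Let $x^*$ attain $\mathrm{OPT}(\eta')$. It lies in $\mathcal P_m$. By Theorem IV.1, some scenario falls in $F_{x^*}$ with probability at most $J^{r+\ell-1-\beta+o(1)}=o(1)$. This proves feasibility and the cost bound.

In case (i), Theorem IV.2 shows that every $x\in\mathcal P_m$ with $V(x)>\eta$ has $q_\ell(F_x)\ge\varepsilon$, where $\varepsilon=J^{-\alpha/\ell-o(1)}$. By (F1), the sets $F_x$ cut out at most $(2NJ+1)^d$ subsets of any $2N$ points. By (F2), the probability that some such $x$ remains feasible is at most $2(2NJ+1)^d\,2^{-N\varepsilon/2}$. This tends to zero because $r-\alpha/\ell>\kappa$.

In case (ii), each half-space $\{u_i^\top g>Q^{-1}(\eta/J)\}$ has $q_\ell$-measure at least $J^{-(\alpha+1)/\ell-o(1)}$. Since $r>(\alpha+1)/\ell$, with probability $1-o(1)$ each of them contains a scenario. Every feasible $x$ then has $Q(t_i(x))\le\eta/J$ for all $i$, so $V(x)\le\eta$. ∎

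## V. Comparative Study

### A. Optimal Number of Scenarios

Combining Sections III and IV gives the main result.

**Theorem V.1.** *Under Assumption 1,*

$$\rho(\alpha+\kappa,\beta)-o(1)\le\frac{\ln N^*}{\ln J}\le\min\{1,\ \kappa+\rho(\alpha,\beta-\kappa),\ \rho(\alpha+1,\beta)\}+o(1),$$

*where the third term of the minimum is present only if $\beta>\alpha+1$. In particular, for $\kappa\in\{0,1\}$ we have $N^*=J^{\rho(\alpha+\kappa,\beta)+o(1)}$, and*

$$\ln N^*\cdot\ln\frac{J}{N^*\eta'}=(1+o(1))\,\ln J\cdot\ln\frac d\eta .$$

*Proof.* The lower bound follows from Theorem III.4. Since $\rho(s,t)<\min\{1,s\}$, every $r$ slightly above $\kappa+\rho(\alpha,\beta-\kappa)$ is below $\beta$ and satisfies condition (i) of Theorem IV.3. If $\beta>\alpha+1$, every $r$ slightly above $\rho(\alpha+1,\beta)$ is below $\beta$ and satisfies condition (ii). Pruning gives the bound $1$. ∎

The limit $\beta\to\alpha+\kappa$ corresponds to the conservatism of ordinary sampling. There the bounds agree for every $\kappa$.

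**Theorem V.2.** *Let $\eta$ and $d$ be as in Assumption 1. If $J^{-o(1)}\eta/d\le\eta'\le\eta$, then*

$$N^*\ge\min\{J,d/\eta\}^{1-o(1)}.$$

*Conversely, for some $\eta'$ of order $\eta/(dL)$, nominal sampling followed by pruning is valid and has size $\min\{J,O(dL/\eta)\}$.*

*Proof.* Fix $0<r<\min\{1,\alpha+\kappa\}$. As $t\downarrow s$ we have $\rho(s,t)\to\min\{1,s\}$, so $r<\rho(\alpha+\kappa,\beta)$ for some $\beta>\alpha+\kappa$. Apply Theorem III.4 with benchmark risk $J^{-\beta}$. For large $J$ we have $\mathrm{OPT}(\eta')\le\mathrm{OPT}(J^{-\beta})$, so a sampler that fails for that benchmark also fails for $\eta'$.

For the converse, draw $N=\lceil C_0dL/\eta\rceil$ points from $\gamma$, with $C_0$ a large constant. By (F1) and (F2), all feasible points of (2) have risk at most $\eta$ with probability $1-o(1)$. For $\eta'=1/(10N)$, a fixed minimizer at risk $\eta'$ stays feasible with probability at least $9/10$. ∎

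### B. Compared Algorithms

In [1, Theorem III.5], all faces of the discarded polytope have the same tail probability $\eta$. The mixture constant in that theorem is therefore the number of constraints affected by noise, and the retained probability mass is at least $\eta$. When all $J$ constraints are affected, the prescribed sample size is at least $2dJ$. By Theorem V.2, the best possible worst-case replacement at ordinary conservatism is $\min\{J,d/\eta\}$, up to a factor $J^{o(1)}$. Any further polynomial saving requires a polynomially smaller $\eta'$.

Now consider uniform stretching, the idea behind [9]–[11], with $J^r$ independent draws from $\mathcal N(0,\ell I)$ and $\ell$ fixed. The draws hit a half-space of measure $\eta$ with nonvanishing probability only if $r\ge\alpha/\ell$. They miss $J$ orthogonal half-spaces of measure $\eta'/J$ each with nonvanishing probability only if $r+1\le(\beta+1)/\ell$. A stretch that does both needs

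$$r\ge\frac{\alpha}{\beta+1-\alpha}>\frac{\alpha}{\beta+1-\rho(\alpha,\beta)}=\rho(\alpha,\beta).$$

Table II evaluates these formulas. It reports exponents, and we have not run numerical experiments.

**Table II. Exponent $r$ in the scenario count $J^r$, for $d=J^{o(1)}$.**

| $\eta$ | $\eta'$ | Nominal sampling with pruning | Bound of [1] | Uniform stretching | Optimal |
|---|---|---|---|---|---|
| $J^{-1/2}$ | $J^{-1}$ | $1/2$ | $\ge1$ | $\ge1/3$ | $0.293$ |
| $J^{-1}$ | $J^{-3/2}$ | $1$ | $\ge1$ | $\ge2/3$ | $0.500$ |
| $J^{-1}$ | $J^{-2}$ | $1$ | $\ge1$ | $\ge1/2$ | $0.382$ |
| $J^{-2}$ | $J^{-3}$ | $1$ | $\ge1$ | $\ge1$ | $0.586$ |

### C. Scope of the Results

The bounds are asymptotic and concern the worst case. The test grid is synthetic, and its susceptances vary widely. Conservatism is measured by the benchmark risk $\eta'$, so we make no claim about the size of the monetary loss.

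The lower bound applies to program (2). It does not cover methods that adapt their scenarios to the cost or to intermediate solutions. Nor does it cover stronger analytical tightening: if $\eta'\le\eta/J$, tightening each constraint to risk $\eta/J$ achieves (3) without scenarios.

## VI. Conclusion

We proved a lower bound for every cost-independent sampler in the scenario formulation of Gaussian chance-constrained DC optimal power flow, when the risks scale as powers of the number of constraints. A reweighted and radially stretched Gaussian attains its exponent when $d=J^{o(1)}$ or $d=J^{1-o(1)}$. At the conservatism of ordinary sampling, the exponent is determined for every $d$, and importance sampling has no polynomial worst-case advantage over pruning in the number of scenarios kept. For $0<\kappa<1$ and general $\beta$, the exact exponent remains open.

## References

[1] A. Lukashevich, V. Gorchakov, P. Vorobev, D. Deka and Y. Maximov, "Importance sampling approach to chance-constrained DC optimal power flow," arXiv:2111.11729, 2021. Journal version: *IEEE Trans. Control Netw. Syst.*, 11(2):928–937, 2024. Our comparisons refer to the 2021 version.

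[2] D. Bienstock, M. Chertkov and S. Harnett, "Chance-constrained optimal power flow: Risk-aware network control under uncertainty," *SIAM Review*, 56(3):461–495, 2014.

[3] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Autom. Control*, 51(5):742–753, 2006.

[4] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 19(3):1211–1230, 2008.

[5] A. B. Owen, Y. Maximov and M. Chertkov, "Importance sampling the union of rare events with an application to power systems analysis," *Electron. J. Stat.*, 13(1):231–254, 2019.

[6] A. Lukashevich, A. Bulkin and Y. Maximov, "A-priori reduction of scenario approximation for automated generation control in high-voltage power grids with renewable energy," *IEEE Control Syst. Lett.*, 2024; arXiv:2310.02509.

[7] J. Barrera, T. Homem-de-Mello, E. Moreno, B. K. Pagnoncelli and G. Canessa, "Chance-constrained problems and rare events: An importance sampling approach," *Math. Program.*, 157:153–189, 2016.

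[8] J. Blanchet, F. Zhang and B. Zwart, "Efficient scenario generation for heavy-tailed chance constrained optimization," *Stochastic Systems*, 14(1):22–46, 2024.

[9] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006, pp. 3–47.

[10] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, "Reduced sample complexity in scenario-based control system design via constraint scaling," arXiv:2411.07361, 2024.

[11] J. Choi, A. Deo, C. Lagoa and A. Subramanyam, "Decision scaling for rare chance-constrained programs," arXiv:2603.17344, 2026.

[12] M. C. Campi and S. Garatti, "A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality," *J. Optim. Theory Appl.*, 148(2):257–280, 2011.

[13] M. Picallo and F. Dörfler, "Sieving out unnecessary constraints in scenario optimization with an application to power systems," arXiv:1907.09822, 2019.

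[14] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, 16(2):264–280, 1971.

[15] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 36(4):929–965, 1989.

[16] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 12:211–227, 1973.

[17] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 2003, pp. 169–187.
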